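\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Private Distributed Optimal Power Flow with Optimal Dependence on the Privacy Budget and the Number of Zones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Lagrangian dual of an optimal power flow problem that is split among $Z$ zones, all of whose messages are public.
Ryu and Kim proved sublinear convergence of a subgradient method that is differentially private in each iteration.
We propose a differentially private potential reduction (DP-PR) algorithm whose entire run is $\epsilon$-differentially private.
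If zone $z$ has $m_z$ boundary variables and one load changes its optimal value by at most $\sigma$, the expected optimality gap decreases geometrically to $O\big((\sigma/\epsilon)\sum_z m_z^2\log(m_z+2)\big)$.
No smoothness, sharpness, or stability of the local solutions is assumed.
We also show that every private algorithm has worst-case error $\Omega\big((\sigma/\epsilon)\sum_z m_z\big)$ for $\epsilon\le1$, even with a trusted operator.
For zones with boundaries of bounded size, the minimax error is therefore $\Theta(Z\sigma/\epsilon)$, with no logarithmic factor, however the zones are connected.
\end{abstract}

\section{Introduction}
In distributed optimal power flow (OPF), a grid is divided into $Z$ zones, each zone optimizes its own dispatch, and a coordinator reconciles the variables on the tie lines.
The loads never leave their zones, yet they can be reconstructed from the messages \cite{dvorkin,rk}.

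Differential privacy (DP) \cite{dmns} limits such reconstruction.
Ryu and Kim \cite{rk} proposed a DP projected subgradient method (DP-PS) that adds Laplace noise to the supergradients of the dual function.
Their main result is that the best dual value converges in expectation, in probability, and almost surely.
The rate after $K$ iterations is $O(1/\log K)$, or $O(1/\sqrt K)$ if the maximum is sharp and the noise is small.
Their later linearized ADMM \cite{rk2} has rate $O(1/\sqrt K)$ for general convex problems.
These rates hold for a fixed privacy loss \emph{per iteration}.

A per-iteration guarantee does not stop an adversary who records the whole run: a zone could satisfy it while spelling out its loads through repeated randomized response.
To protect $K$ iterations, \cite{rk} multiplies the noise by $K$.
If one load can move a local solution by $\Delta$, the usual subgradient bound then has order $K^{-1/2}(1+K\Delta/\epsilon)$, which is never below $\sqrt{\Delta/\epsilon}$.
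Moreover, $\Delta$ can be large even when the change in the load is tiny.

Several other methods protect a whole run.
The gradient method of \cite{han} has an error bound that is a fractional power of $\Delta/\epsilon$.
Under the weaker $(\epsilon,\delta)$-DP, privacy costs linear in $1/\epsilon$ up to logarithms are known for dual decomposition \cite{hsu} and for federated learning, by gradient methods \cite{lowy} and by cutting planes \cite{salgia}.
All of these need a bound on the sensitivity of gradients.
One can also perturb the loads once \cite{mak}, at a cost that grows with the number of loads, or perturb the objective functions, under regularity assumptions \cite{nozari}.
A trusted operator holding all the data does better.
If one load changes the dual function by at most $\sigma$, the exponential mechanism \cite{mt,bst} has error $O(d\sigma/\epsilon)$, where $d$ is the total number of boundary variables.

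In this paper we attain the trusted operator's error, up to a constant factor and with no trusted party, whenever each zone has a boundary of bounded size.
Privatizing a standard cutting-plane method does not give this.
Such a method queries every zone on the order of $d\log(1/\text{accuracy})$ times, and dividing the budget among those queries yields a bound that is superlinear in $Z$ and retains the logarithm.

Our DP potential reduction (DP-PR) algorithm is closest to the nonprivate methods of Dong et al.\ \cite{dong} and Ghadiri et al.\ \cite{ghadiri}.
From them we take the idea of keeping inner and outer approximations of each block and charging queries to changes in volume.
We also use primal--dual potential reduction \cite{nn} and shallow cuts \cite{gls}.
We add three ingredients.
A public test selects the zones to query.
A reply rule makes every query reduce the potential, whatever the noise.
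Finally, each zone has its own tolerance, which grows geometrically as it is queried; this bounds the privacy loss of every zone, although the number of queries is controlled only on average.
The paper answers three questions:
\begin{itemize}
\item Can a whole run be protected when the local solutions are unstable? (Theorem~\ref{thm:privacy})
\item What accuracy is then attainable, and how quickly? (Theorem~\ref{thm:main})
\item Could another algorithm, or a trusted operator, do better? (Theorem~\ref{thm:lower})
\end{itemize}

Section~\ref{sec:opf} states the problem, Section~\ref{sec:control} gives the algorithm and its privacy guarantee, Section~\ref{sec:conv} treats convergence and optimality, and Section~\ref{sec:concl} concludes.
We write $s_+=\max\{s,0\}$, and $\|\cdot\|$ is the Euclidean or spectral norm.
A cone is \emph{proper} if it is closed, convex, and pointed and has nonempty interior.
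Its dual is $C^*=\{q:\ip pq\ge0\ \forall p\in C\}$.

\section{Distributed Optimal Power Flow}\label{sec:opf}
We use the zonal formulation of \cite{rk}.
Zone $z\in\{1,\dots,Z\}$ has a private demand vector $D_z$ from a public set of admissible vectors.
It has internal variables $x_z$ and boundary variables $y_z=(y_{zi})_{i\in C(z)}$, where $m_z:=|C(z)|\ge1$.
The problem is
\begin{equation}\label{eq:opf}
\min\ \sum_z f_z(x_z)\quad\text{s.t.}\quad (x_z,y_z)\in\mathcal F_z(D_z),\quad y_{zi}=\phi_i\quad\forall z,\ \forall i\in C(z),
\end{equation}
where $f_z$ is the generation cost, $\mathcal F_z(D_z)$ contains the power flow constraints of the zone, and the consensus variables $\phi_i$ are free.
The Lagrangian dual is
\begin{equation}\label{eq:dual}
H^\star:=\max_{\lambda\in\Lambda}\Big\{H(\lambda):=\sum_z h_z(\lambda_z)\Big\},\qquad
h_z(\lambda_z):=\min_{(x_z,y_z)\in\mathcal F_z(D_z)}f_z(x_z)+\ip{\lambda_z}{y_z},
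\end{equation}
with $\Lambda:=\{\lambda:\sum_{z:\,i\in C(z)}\lambda_{zi}=0\ \forall i\}$.
The vectors $y=(y_z)_z$ that satisfy consensus form the subspace $\Lambda^\perp$.
As in \cite{rk}, the boundary variables and the optimal multipliers are bounded.
We rescale each consensus variable to $[-1,1]$.

\begin{assumption}\label{as:bound}
For all admissible demands, $f_z$ is continuous, $\mathcal F_z(D_z)$ is nonempty and compact, and $y_z\in Y_z:=[-1,1]^{m_z}$ on it.
Problem \eqref{eq:dual} has a maximizer $\lambda^\star$ with $\|\lambda^\star\|_\infty\le B$, where $B>0$ is public.
\end{assumption}

Define the \emph{boundary cost} of zone $z$ and the \emph{gap} of a pair $(y,\lambda)$ by
\begin{align}
w_z(y_z)&:=\max_{\|\lambda_z\|_\infty\le2B}\ h_z(\lambda_z)-h_z(0)-\ip{\lambda_z}{y_z},\qquad y_z\in Y_z,\label{eq:w}\\
\Gamma(y,\lambda)&:=\sum_z\big(w_z(y_z)+h_z(0)\big)-H(\lambda).\notag
\end{align}
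The function $w_z$ is convex and continuous, and $0\le w_z\le W_z:=4Bm_z$.
Let $W:=\sum_zW_z$.

\begin{lemma}\label{lem:gap}
Let $y\in\Lambda^\perp\cap\prod_zY_z$ and $\lambda\in\Lambda$.
\begin{enumerate}
\item[(i)] $h_z(\lambda_z)-h_z(0)\ge\min_{v\in Y_z}\{w_z(v)+\ip{\lambda_z}{v}\}$.
\item[(ii)] $0\le H^\star-H(\lambda)\le\Gamma(y,\lambda)$.
\item[(iii)] Suppose that all $f_z$ and $\mathcal F_z(D_z)$ are convex. Let $(x_z^\circ,y_z^\circ)$ minimize $f_z(x)+2B\|v-y_z\|_1$ over $(x,v)\in\mathcal F_z(D_z)$. Then
\[
\sum_zf_z(x_z^\circ)\le H^\star+\Gamma(y,\lambda),\qquad \sum_z\|y_z^\circ-y_z\|_1\le\Gamma(y,\lambda)/B.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Every $(x,v)\in\mathcal F_z(D_z)$ satisfies $w_z(v)\le f_z(x)-h_z(0)$, which gives (i).
Choosing $\lambda_z^\star$ in \eqref{eq:w} and using $\ip{\lambda^\star}{y}=0$ gives (ii).
For (iii), let $F=\sum_zf_z(x_z^\circ)$ and $R=\sum_z\|y^\circ_z-y_z\|_1$.
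The minimax theorem applied to \eqref{eq:w} gives $F+2BR=\Gamma+H(\lambda)\le\Gamma+H^\star$.
Also, $H^\star\le F+\ip{\lambda^\star}{y^\circ-y}\le F+BR$.
Both claims follow.
\end{proof}

\begin{remark}
Parts (i) and (ii) need no convexity, so our dual bounds cover AC OPF.
Part (iii) covers the second-order conic model of \cite{rk} and other convex relaxations.
Each zone computes $(x_z^\circ,y_z^\circ)$ locally and does not transmit it.
\end{remark}

\section{Differentially Private Control}\label{sec:control}
Two admissible demand vectors of a zone are \emph{adjacent} if they differ in one entry by at most $\beta$.
Theorems~\ref{thm:privacy} and~\ref{thm:main} hold equally for any other adjacency relation, such as the relative one in \cite{rk}.

\subsubsection{Motivating Example (Unstable Solutions)}
Suppose that a zone has a net load $D\in[-1,1]$, fed through a resistive line, and that its boundary variable is a squared voltage $s\in[1,2]$.
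With loss cost $D^2/s$, its subproblem is $\min_{s\in[1,2]}D^2/s+\lambda s$.
Let $0<\beta\le1$ and $\lambda=\beta^2/4$.
The minimizer is $s=1$ for $D=0$ and $s=2$ for $D=\beta$.
Thus the worst-case sensitivity of the supergradient is its whole range, for every $\beta$.
The optimal value changes by at most $2\beta$.
We therefore calibrate the noise to values.

\begin{assumption}\label{as:sens}
There are public numbers $\sigma_z>0$ such that replacing $D_z$ by an adjacent vector changes $w_z$ by at most $\sigma_z$ at every point of $Y_z$.
\end{assumption}

\begin{remark}\label{rem:sens}
If $h_z$ is $\kappa$-Lipschitz in each load, then $\sigma_z=2\kappa\beta$ is valid.
This holds, for instance, when the power balance equations have slack variables priced at $\kappa$.
If instead the local solutions $y_{zi}(\lambda_z)$ have sensitivity at most $\Delta_{zi}$, then $\sigma_z=2B\sum_i\Delta_{zi}$ is valid, because $h_z(\lambda_z)-h_z(0)=\int_0^1\ip{y_z(s\lambda_z)}{\lambda_z}\,ds$.
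In \cite{rk} the noise scale is computed from the true demand.
We use a public bound because a data-dependent scale can itself leak information \cite{nrs}.
\end{remark}

\subsubsection{The Master Problem}
Set $n_z:=m_z+2$ and $\nu_z:=12n_z\ln n_z$.
For each zone the coordinator keeps a tolerance $\tau_z>0$ and two polyhedral convex functions $0\le L_z\le U_z\le W_z$ on $Y_z$.
They serve as lower and upper models of $w_z$.
Noise may make them invalid as bounds on $w_z$, but $L_z\le U_z$ will always hold.

For such a function $g$, let $\mathcal K(g)\subset\R^{n_z}$ be the closed cone generated by the vectors $(1,y,t)$ with $y\in Y_z$ and $t\ge g(y)$.
It is proper, and
\begin{equation}\label{eq:dualcone}
(r,\lambda,1)\in\mathcal K(g)^*\iff g(y)\ge-r-\ip\lambda y\quad\forall y\in Y_z.
\end{equation}
Put $P_z:=\mathcal K(U_z)$ and $Q_z:=\mathcal K(L_z)^*$, so that $P_z\subseteq Q_z^*$.
For a proper cone $C\subset\R^n$ let
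\[
\Phi_C(p):=\ln\int_{C^*}e^{-\ip pv}\,dv .
\]
This classical barrier is finite, smooth, and strictly convex on $\operatorname{int}C$, tends to $+\infty$ at the boundary, and satisfies $\Phi_C(sp)=\Phi_C(p)-n\ln s$ for $s>0$ \cite[Sec.~I.3]{fk}.

The master problem has variables $p_z=(1,y_z,t_z)\in\operatorname{int}P_z$ and $q_z=(r_z,\lambda_z,1)\in\operatorname{int}Q_z$, subject to $y\in\Lambda^\perp$ and $\lambda\in\Lambda$.
It minimizes the potential
\begin{equation}\label{eq:psi}
\Psi:=\sum_z\Big[\ip{p_z}{q_z}+\tau_z\big(u_z+e^{u_z}\big)\Big],\qquad
u_z:=\frac{\Phi_{P_z}(p_z)+\Phi_{Q_z}(q_z)+n_z\ln\tau_z}{\nu_z}.
\end{equation}
On the feasible set, $\sum_z\ip{p_z}{q_z}=\sum_z(r_z+t_z)$ is linear, so $\Psi$ is strictly convex.

At the minimizer, put $\theta_z:=\tau_z(1+e^{u_z})/\nu_z$ and define two log-concave probability measures:
\[
\mu_z\ \text{on }Q_z^*\text{ with density}\propto e^{-\ip{\cdot}{q_z}/\theta_z},\qquad
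\mu_z'\ \text{on }P_z^*\text{ with density}\propto e^{-\ip{p_z}{\cdot}/\theta_z}.
\]
Let $\bar p_z$ and $\bar q_z$ be their means, and let $A_z$ and $A_z'$ be the positive definite square roots of their covariance matrices.
Define the ellipsoids
\[
E_z:=\{\bar p_z+A_zv:\|v\|\le1/8\},\qquad E_z':=\{\bar q_z+A'_zv:\|v\|\le1/8\}.
\]

\begin{lemma}\label{lem:master}
(i) The potential $\Psi$ is positive and has a unique minimizer.
(ii) At the minimizer,
\begin{equation}\label{eq:identity}
\sum_z\ip{p_z}{q_z}+\sum_z\ip{\bar p_z}{\bar q_z}=2\sum_zn_z\theta_z .
\end{equation}
(iii) Every closed halfspace that meets $E_z$ (resp., $E_z'$) has $\mu_z$-measure (resp., $\mu_z'$-measure) at least $0.24$.
Moreover, $E_z\subset Q_z^*$ and $E_z'\subset P_z^*$, and the first coordinate on $E_z$ and the last coordinate on $E_z'$ lie in $(0,2)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:master}.\end{proof}

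We call zone $z$ \emph{unsettled} if $\ip{p'}{q'}<-\tau_z$ for some $p'\in E_z$ and $q'\in E_z'$.
In that case take the lexicographically first pair that minimizes $\ip{p'}{q'}$, and rescale its members to $(1,y',t')$ and $(r',\lambda',1)$.
By Lemma~\ref{lem:master}(iii), the inner product of the rescaled vectors is below $-\tau_z/4$.
Hence the \emph{trial cut} $\ell(y):=-r'-\ip{\lambda'}{y}$ satisfies
\begin{equation}\label{eq:trial}
\ell\le U_z\ \text{on }Y_z,\qquad \ell(y')-\tau_z/4>t'\ge L_z(y').
\end{equation}
In particular, the compact convex set $S:=\{y\in Y_z:L_z(y)\le\ell(y)\}$ has nonempty interior.
All these objects are computed from public information.

\subsubsection{Differential Privacy in Potential Reduction}
Zone $z$ chooses a budget $\epsilon_z>0$ for the whole run. Let
\begin{equation}\label{eq:param}
\gamma_z:=\frac{10^5n_z\sigma_z}{\epsilon_z},\qquad
\bar\gamma:=\frac{\sum_z\nu_z\gamma_z}{\sum_z\nu_z},\qquad
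\tau_z^0:=\nu_z(\gamma_z+\bar\gamma),\qquad
T:=\sum_z\tau_z^0=2\sum_z\nu_z\gamma_z,
\end{equation}
and let $J$ be the least nonnegative integer with $2^JT\ge W$.
Algorithm~\ref{alg} runs in phases $j=J,\dots,0$.
An unsettled zone either accepts its trial cut, after a test with Laplace noise, or returns a point drawn by the exponential mechanism.

\begin{algorithm}[h]
\caption{DP Potential Reduction (DP-PR)}\label{alg}
\begin{algorithmic}[1]
\State Set $L_z\equiv0$ and $U_z\equiv W_z$ for all $z$.
\For{$j=J,J-1,\dots,0$}
\State Set $\tau_z\gets2^j\tau_z^0$ for all $z$, and minimize $\Psi$.
\While{some zone is unsettled}
\For{each unsettled zone $z$, in parallel}
\State Query zone $z$ with $\ell$, $S$, and $\tau_z$. Put $\eta:=48n_z/\sqrt{\tau_z\tau_z^0}$.
\State The zone secretly draws $\xi$ with density $\frac\eta2e^{-\eta|\xi|}$.
\If{$\min_S(w_z-\ell)+\xi\ge-\tau_z/8$}
\State The zone replies ``accept.'' Set $L_z\gets\max\{L_z,\ \ell-\tau_z/4\}$.
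\Else
\State The zone replies with $\hat y\in S$ drawn with density $\propto e^{-\eta(w_z-\ell)}$.
\State Replace $U_z$ by the largest convex $g\le U_z$ with $g(\hat y)\le\ell(\hat y)$.
\EndIf
\State Set $\tau_z\gets\big(1+\frac1{100\nu_z}\big)\tau_z$.
\EndFor
\State Minimize $\Psi$.
\EndWhile
\State Report the current pair $(y,\lambda)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Both updates preserve $L_z\le U_z$: the first by \eqref{eq:trial}, and the second because $L_z$ is convex and $L_z(\hat y)\le\ell(\hat y)$.
The models stay polyhedral.
The cones $P_z$ and $Q_z$ only grow, so the current point stays feasible.

\begin{definition}
The \emph{transcript} $\mathcal R$ consists of all queries, replies, and reports.
It is \emph{$\epsilon_z$-differentially private for zone $z$} if
$\mathbb P\{\mathcal R(D_z)\in\mathcal A\}\le e^{\epsilon_z}\,\mathbb P\{\mathcal R(D_z')\in\mathcal A\}$
for all adjacent $D_z,D_z'$, all measurable sets $\mathcal A$, and all fixed demands of the other zones.
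\end{definition}

\begin{theorem}\label{thm:privacy}
Under Assumptions~\ref{as:bound} and~\ref{as:sens}, the transcript of DP-PR is $\epsilon_z$-differentially private for every zone $z$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:privacy}.\end{proof}

\section{Convergence of DP-PR}\label{sec:conv}
We show that each query reduces the potential by much more than it raises the tolerance, and that the potential is small once no zone is unsettled.
Neither fact depends on the noise.
We omit the subscript $z$ when discussing a single zone.

\subsubsection{Progress of a Query}
\begin{lemma}\label{lem:progress}
Keep $(p,q)$ fixed. For every possible reply, the updates that follow a query to zone $z$ reduce its term in \eqref{eq:psi} by at least $25$ times the increase in $\tau_z$.
\end{lemma}
\begin{proof}
Suppose that the zone accepts.
By \eqref{eq:dualcone}, the new $Q^*$ lies in the halfspace $\{v:\ip v{(r'+\tau/4,\lambda',1)}\ge0\}$.
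By \eqref{eq:trial}, the opposite closed halfspace contains $p'\in E$.
So the new $Q^*$ has $\mu$-measure at most $0.76$.

Suppose instead that the zone returns $\hat y$.
Then $\hat p=(1,\hat y,\ell(\hat y))$ belongs to the new $P$, so the new $P^*$ lies in $\{v:\ip{\hat p}v\ge0\}$.
Since $\ip{\hat p}{q'}=0$, the new $P^*$ has $\mu'$-measure at most $0.76$.

Cones are invariant under dilation by $\theta$.
In both cases, therefore, $\Phi_P(p)+\Phi_Q(q)$ falls by at least $-\ln0.76>0.27$.
Put $a=1/(100\nu)$ and $b=1/(4\nu)=25a$.
The term $n\ln\tau$ rises by at most $na\le0.01$, so $u$ falls by at least $b$.
The change in $\tau(u+e^u)$ is thus at most
\begin{align*}
\tau\big[(1+a)(u-b+e^{u-b})-u-e^u\big]
&\le\tau\big[-b+e^u\big(a+(1+a)e^{-b}-1\big)\big]\\
&\le-\tau b=-25a\tau .
\end{align*}
The first inequality uses $u\le e^u$, and the second uses $1-e^{-b}\ge b/2\ge2a$.
\end{proof}

\subsubsection{The End of a Phase}
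\begin{lemma}\label{lem:end}
If no zone is unsettled, then
\[
\sum_z\Big[\ip{p_z}{q_z}+\tau_z(u_z+e^{u_z})_+\Big]\le6\sum_z\tau_z .
\]
\end{lemma}
\begin{proof}
Fix a zone and put $\omega:=\|AA'\|/64$.
Choose $v,v'$ of norm $1/8$ with $\ip{Av}{A'v'}=-\omega$.
Averaging the two inequalities $\ip{\bar p\pm Av}{\bar q\pm A'v'}\ge-\tau$, with matching signs, gives $\ip{\bar p}{\bar q}\ge\omega-\tau$.
Also, $2n\theta\le\tau(1+e^u)/6$.
By \eqref{eq:identity}, it suffices to prove for each zone that
\begin{equation}\label{eq:termwise}
\tfrac16(1+e^u)+1+(u+e^u)_+-\omega/\tau\le6 .
\end{equation}
For $u\le1$, the left side is at most $\frac76(1+e)+1<6$.

Let $u>1$.
Homogeneity of the barriers gives $\ip{\bar p}q=\ip p{\bar q}=n\theta$.
Hence the differential entropies of $\mu$ and $\mu'$ are $\Phi_Q(q)+n\ln\theta+n$ and $\Phi_P(p)+n\ln\theta+n$.
A density with covariance $A^2$ has entropy at most the Gaussian value $\frac n2\ln(2\pi e)+\ln\det A$.
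Adding the two bounds gives
\[
\Phi_P(p)+\Phi_Q(q)+2n\ln\theta+2n\le n\ln\big(2\pi e\|AA'\|\big).
\]
Now $\exp\big((\Phi_P(p)+\Phi_Q(q))/n\big)=n^{12u}/\tau$ and $128\pi/e<148$, so
\[
\frac\omega\tau\ge\frac{\theta^2n^{12u}}{148\tau^2}=(1+e^u)^2\frac{n^{12u}}{148\nu^2}\ge(1+e^u)^2 .
\]
The last step uses $n^{10}\ge148\cdot144\,(\ln n)^2$ for $n\ge3$.
With $s=1+e^u>3$, the left side of \eqref{eq:termwise} is at most $3s-s^2<0$.
\end{proof}

\subsubsection{Rate of Convergence}
The next theorem is our main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:bound} and~\ref{as:sens}, every phase of DP-PR makes at most $200\sum_z\nu_z$ queries in total.
For $k=1,\dots,J+1$, the $k$th reported pair satisfies
\[
\E\big[H^\star-H(\lambda^k)\big]\le\E\big[\Gamma(y^k,\lambda^k)\big]\le13\max\{T,\ 2^{2-k}W\}.
\]
The last reported pair satisfies
\begin{equation}\label{eq:final}
\E\big[H^\star-H(\lambda)\big]\le\E\big[\Gamma(y,\lambda)\big]\le13T=C_0\sum_z\frac{\sigma_z}{\epsilon_z}(m_z+2)^2\ln(m_z+2),
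\end{equation}
where $C_0=3.12\times10^7$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Given $\sigma_z$, the bound \eqref{eq:final} does not depend on $B$, on the number of buses, or on how the zones are connected.
If the $m_z$ are bounded, a zone is queried $O(1)$ times per phase on average, for every $Z$.
On a fixed network whose local solutions have sensitivity $\Delta$, Remark~\ref{rem:sens} turns \eqref{eq:final} into $O(\Delta/\epsilon)$.
The subgradient bound for DP-PS, with its whole run protected, is at best of order $\sqrt{\Delta/\epsilon}$.

If the privacy loss is allowed to grow, as in the convergence theorems of \cite{rk}, we recover their three modes of convergence.

\begin{corollary}
Fix an instance, and let $\lambda^{(s)}$ be the last multiplier of a fresh run with all $\epsilon_z=2^s$, for $s=1,2,\dots$.
The first $s$ runs together have privacy loss at most $\mathcal E=2^{s+1}$, and $\E[H^\star-H(\lambda^{(s)})]=O(1/\mathcal E)$.
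Moreover, $H(\lambda^{(s)})\to H^\star$ in expectation, in probability, and almost surely.
\end{corollary}
\begin{proof}
Privacy losses add over the runs.
By \eqref{eq:final}, the nonnegative errors have summable expectations, so their sum is finite almost surely.
\end{proof}

For DP-PS, the guaranteed loss $\mathcal E$ is proportional to $K$, so the fastest rate proved in \cite{rk} is $O(1/\sqrt{\mathcal E})$.

\subsubsection{Optimality}
A standard two-point argument, applied to each tie line, shows that a finite budget rules out exact convergence.

\begin{theorem}\label{thm:lower}
Fix $\sigma,\beta>0$, $0<\epsilon\le1$, and any index sets $C(z)$ in which each consensus variable belongs to exactly two zones.
There is a lossless instance of \eqref{eq:opf} with linear costs that satisfies Assumptions~\ref{as:bound} and~\ref{as:sens} with $\sigma_z=\sigma$ and has the following property.
For every randomized map from the demands to $\lambda\in\Lambda$ that is $\epsilon$-differentially private for all zones, some admissible demands give
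\[
\E\big[H^\star-H(\lambda)\big]\ge\frac{\sigma}{100\,\epsilon}\sum_zm_z .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The map in Theorem~\ref{thm:lower} may be computed by a trusted operator.
If all $m_z\le m$, the upper and lower bounds differ by a factor $O(m\log(m+2))$.
For fixed $m$ and $\epsilon\le1$, the minimax error is $\Theta(Z\sigma/\epsilon)$, with or without a trusted operator.

\section{Conclusion}\label{sec:concl}
We gave an algorithm for distributed OPF whose whole transcript satisfies pure differential privacy.
Its error decreases geometrically to a level that is optimal in the privacy budget, the sensitivity, and the number of zones.
A factor of order $m\log m$ remains between the bounds for zones with large boundaries.
The results concern accuracy and the number of queries: we assumed exact minimization, integration, and sampling, the constants are too large for direct use, and we report no numerical experiments.
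For AC OPF, as in \cite{rk}, the guarantee concerns the dual value and does not provide a feasible dispatch.

\appendices

\section{Proof of Lemma~\ref{lem:master}}\label{app:master}
\emph{Part (i).}
We first show that for a proper cone $C\subset\R^n$ with $n\ge2$, and for $p\in\operatorname{int}C$ and $q\in\operatorname{int}C^*$,
\begin{equation}\label{eq:mahler}
\Phi_C(p)+\Phi_{C^*}(q)\ge-n\ln\ip pq .
\end{equation}
The argument is a conic form of the classical maximal-determinant bound on the volume product \cite{mahler}.
Choose $v_1,\dots,v_n$ in the compact set $\{v\in C:\ip vq=1\}$ to maximize $M:=|\det(v_1,\dots,v_n)|$.
Then $M>0$, and the dual basis $v_1^*,\dots,v_n^*$ satisfies $q=\sum_iv_i^*$.
By Cramer's rule and maximality, $|\ip v{v_i^*}|\le1$ on this compact set.
Hence $q_i:=q+v_i^*$ lies in $C^*$.
Moreover, $|\det(q_1,\dots,q_n)|=(n+1)/M$ and $\sum_i\ip p{q_i}=(n+1)\ip pq$.
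Restrict the two integrals to the cones generated by the $v_i$ and by the $q_i$.
The inequality of arithmetic and geometric means gives
\[
e^{\Phi_{C^*}(q)+\Phi_C(p)}\ge M\cdot\frac{(n+1)/M}{\prod_i\ip p{q_i}}\ge\frac{n+1}{(1+1/n)^n\ip pq^n}\ge\ip pq^{-n},
\]
which proves \eqref{eq:mahler}.

Since $P_z\subseteq Q_z^*$, we have $g_z:=\ip{p_z}{q_z}>0$ and $\Phi_{Q_z}(q_z)\ge\Phi_{P_z^*}(q_z)$.
Then \eqref{eq:mahler} gives
\[
\tau_zu_z\ge-\tau_z(n_z/\nu_z)\ln(g_z/\tau_z)\ge-g_z/2 .
\]
So the $z$th term of $\Psi$ is at least $g_z/2>0$, and $\sum_z(r_z+t_z)\le2\Psi$.

The master problem is feasible: take $y=0$, $\lambda=0$, and large $r_z,t_z$.
Every feasible point has $y_z\in Y_z$ and $t_z\ge0$, and $r_z\ge\|\lambda_z\|_1-W_z$ by \eqref{eq:dualcone}.
Thus every sublevel set of $\Psi$ is bounded.
On such a set each $u_z$ is bounded above and each barrier is bounded below, so each barrier is also bounded above.
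The set therefore stays away from the boundaries of the cones and is compact.
A minimizer exists, and it is unique by strict convexity.

\emph{Part (ii).}
Differentiating under the integral gives $\bar q_z=-\theta_z\nabla\Phi_{P_z}(p_z)$ and $\bar p_z=-\theta_z\nabla\Phi_{Q_z}(q_z)$.
Consequently, $\nabla_{p_z}\Psi=q_z-\bar q_z$ and $\nabla_{q_z}\Psi=p_z-\bar p_z$.
Homogeneity gives $\ip{p_z}{\bar q_z}=\ip{\bar p_z}{q_z}=n_z\theta_z$.
The feasible directions for $p$ and for $q$ form, respectively, the subspaces
\[
\mathcal T=\{(0,y_z,t_z)_z:y\in\Lambda^\perp\},\qquad\mathcal T^\perp=\{(r_z,\lambda_z,0)_z:\lambda\in\Lambda\}.
\]
At the minimizer, $q-\bar q\in\mathcal T^\perp$ and $p-\bar p\in\mathcal T$.
Expanding $\ip{p-\bar p}{q-\bar q}=0$ gives \eqref{eq:identity}.
These inclusions also show that the first coordinate of $\bar p_z$ and the last coordinate of $\bar q_z$ equal $1$.

\emph{Part (iii).}
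A real log-concave random variable with mean $0$ and variance $1$ is nonnegative with probability at least $1/e$, and its density is at most $1$ \cite[Lemmas 5.4 and 5.5]{lv}.
Apply this to the standardized marginal of $\mu_z$ along the normal of a closed halfspace that meets $E_z$.
The halfspace has measure at least $1/e-1/8>0.24$.

A point outside $\operatorname{int}Q_z^*$ lies in a closed halfspace of $\mu_z$-measure zero, so $E_z\subset\operatorname{int}Q_z^*$.
The first coordinate is therefore positive on $E_z$.
It is below $2$ because $E_z$ is symmetric about $\bar p_z$.
The same argument applies to $E_z'$, since $(0,0,1)\in P_z$ makes the last coordinate positive on $\operatorname{int}P_z^*$. \qed

\section{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}
Fix a zone, omit its subscript, and put $a=1/(100\nu)$.
For a query to this zone let $\rho:=\sqrt{\tau/\tau^0}\ge1$, so that $\eta=48n/(\tau^0\rho)$.
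The query in phase $j$ that follows $i$ earlier queries to the zone in that phase has $\rho=2^{j/2}(1+a)^{i/2}$.
Each pair $(j,i)$ occurs at most once.
Since $1/(1-(1+a)^{-1/2})\le2(1+a)/a$, every run satisfies
\begin{equation}\label{eq:budget}
\sum_{\text{queries to the zone}}\frac1\rho\le\frac{200\nu+2}{1-2^{-1/2}}\le690\nu .
\end{equation}

Condition on all earlier messages, which determine $\ell$, $S$, and $\tau$.
Replacing the demand by an adjacent one changes $\min_S(w-\ell)$ by at most $\sigma$.
The probability of each branch of the test then changes by a factor of at most $e^{\eta\sigma}$.
The normalized density of $\hat y$ changes by a factor of at most $e^{2\eta\sigma}$.
So the density of the reply, with respect to a unit mass at ``accept'' plus Lebesgue measure, changes by a factor of at most $e^{3\eta\sigma}$.

The length of the transcript has a deterministic bound, by the first part of Appendix~\ref{app:main}.
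The queries and reports are functions of the earlier replies.
The density of a sequence of replies is the product of their conditional densities, and the factors of the other zones do not depend on this zone's demand.
By \eqref{eq:budget} and \eqref{eq:param}, the logarithm of the density ratio is at most
\[
\sum_{\text{queries to the zone}}3\eta\sigma\le\frac{144\cdot690\,n\nu\sigma}{\tau^0}\le\frac{10^5n\nu\sigma}{\tau^0}\le\epsilon .
\]
Integrating over $\mathcal A$ proves the claim. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{The potential.}
We claim that, for every sequence of replies, phase $j$ starts with $\min\Psi\le24\cdot2^jT$.
For $j=J$, take $p_z=(1,0,W_z+\tau_z)$ and $q_z=(\tau_z,0,1)$.
The initial cones are
\[
Q_z^*=\{(s,y,t):\|y\|_\infty\le s,\ t\ge0\},\qquad P_z^*=\{(r,\lambda,s):s\ge0,\ r+W_zs\ge\|\lambda\|_1\}.
\]
Direct integration gives $e^{\Phi_{Q_z}(q_z)}=2^{m_z}m_z!/\tau_z^{m_z+1}$ and $e^{\Phi_{P_z}(p_z)}=2^{m_z}/\tau_z$.
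Thus $u_z=\ln(4^{m_z}m_z!)/\nu_z\le1/4$, and $u_z+e^{u_z}\le2$.
Since $\ip{p_z}{q_z}=W_z+2\tau_z$, we get $\Psi\le W+4\cdot2^JT\le5\cdot2^JT$.

Suppose that the claim holds for phase $j$.
By Lemma~\ref{lem:progress}, $\Psi+25\sum_z\tau_z$ does not increase during the phase.
Since $\Psi>0$, throughout the phase we have
\begin{equation}\label{eq:tausum}
\sum_z\tau_z\le2^jT+\tfrac{24}{25}\,2^jT\le2\cdot2^jT .
\end{equation}
A query to zone $z$ raises this sum by at least $2^j\tau_z^0/(100\nu_z)\ge2^j\bar\gamma/100$.
Because $T=2\bar\gamma\sum_z\nu_z$, the phase ends after at most $200\sum_z\nu_z$ queries.
At its end, Lemma~\ref{lem:end} and \eqref{eq:tausum} give
\begin{equation}\label{eq:phaseend}
\sum_z(r_z+t_z)+\sum_z\tau_z(u_z+e^{u_z})_+\le12\cdot2^jT .
\end{equation}
The next phase starts by lowering every $\tau_z$, which at the current point also lowers every $u_z$.
Its initial potential is therefore at most the left side of \eqref{eq:phaseend}, and hence at most $24\cdot2^{j-1}T$.
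This completes the induction.

\emph{Errors in the models.}
Consider one query to a fixed zone.
For the analysis, let the zone always draw $\hat y$, independently of $\xi$, and discard it on acceptance.
Define
\[
\alpha:=\min_S(w-\ell),\qquad G:=w-\ell-\alpha,\qquad X:=\big(|\xi|+G(\hat y)-\tau/8\big)_+ .
\]
If the zone accepts, then on $S$ we have $\ell-\tau/4-w\le-\alpha-\tau/4\le\xi-\tau/8\le X$.
Outside $S$, the new cut lies below the old $L$.
If the zone returns $\hat y$, then $w(\hat y)-\ell(\hat y)=\alpha+G(\hat y)\le X$.

Let $V_z^-$ and $V_z^+$ be the sums of $X$ over the queries to zone $z$, in the whole run, that end in acceptance and in a returned point, respectively.
Induction over the updates shows that at all times
\begin{equation}\label{eq:valid}
L_z-V_z^-\le w_z\le U_z+V_z^+\quad\text{on }Y_z .
\end{equation}
For the right inequality, note that $w_z-V_z^+$ is convex, lies below the old $U_z$, and is at most $\ell(\hat y)$ at $\hat y$.

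Let $(y,\lambda)$ be reported in phase $j$.
Then \eqref{eq:valid} gives $w_z(y_z)\le t_z+V_z^+$.
Lemma~\ref{lem:gap}(i), \eqref{eq:valid}, and \eqref{eq:dualcone} give $h_z(\lambda_z)-h_z(0)\ge-r_z-V_z^-$.
With \eqref{eq:phaseend}, we obtain
\begin{equation}\label{eq:gapbound}
\Gamma(y,\lambda)\le12\cdot2^jT+\sum_z(V_z^-+V_z^+).
\end{equation}

\emph{Expected size of the errors.}
Condition on everything before a given query.
The function $G$ is convex on $S$ and vanishes at some $y^0\in S$, so $G((y+y^0)/2)\le G(y)/2$ for $y\in S$.
A change of variables gives $\int_Se^{-\eta G}\ge2^{-m}\int_Se^{-\eta G/2}$, that is, $\E\,e^{\eta G(\hat y)/2}\le2^m$.
Also, $\E\,e^{\eta|\xi|/2}=2$.
Let $\rho$ be as in Appendix~\ref{app:privacy}, so that $\eta\tau=48n\rho$.
The inequality $s_+\le\eta^{-1}e^{\eta s/2}$ yields
\[
\E X\le\frac{2^{m+1}}\eta e^{-\eta\tau/16}=\frac{\tau^0\rho\,2^{n}e^{-3n\rho}}{96n}\le\frac{\tau^0\,10^{-n}}{96n\rho}.
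\]
The last step uses $\rho^2e^{-3n\rho}\le e^{-3n}$ for $\rho\ge1$, and $2e^{-3}<1/10$.
Summing these conditional expectations over the queries and using \eqref{eq:budget}, we get
\[
\E[V_z^-+V_z^+]\le\frac{690\cdot12}{96}\,10^{-n_z}(\ln n_z)\,\tau_z^0\le\tau_z^0 ,
\]
because $n_z\ge3$.
By \eqref{eq:gapbound}, the pair reported in phase $j$ has $\E\,\Gamma\le13\cdot2^jT$.

Taking $j=0$ gives the bound on $\Gamma$ in \eqref{eq:final}.
The $k$th report has $j=J+1-k$.
If $J=0$, then $2^jT=T$; otherwise $2^JT<2W$, so $2^jT\le2^{2-k}W$.
Lemma~\ref{lem:gap}(ii) transfers these bounds to the dual value. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Put $\kappa=\sigma/(2\beta)$, $k=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$, and $c=k\beta/2$.
For each consensus variable $i$, create a lossless line between two new buses, one in each of its zones.
The first bus has a generator of zero cost and capacity $c$.
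The second has a load $D_i\in[0,2c]$ and a generator of marginal cost $\kappa$ and capacity $2c$.
The flow $s$ must satisfy $0\le s\le c$ in the first zone and $0\le s\le D_i$ in the second.
The boundary variable is $s/c-1\in[-1,1]$.

Write the two multipliers of this line as $-c\pi_i$ and $c\pi_i$.
Then
\[
H(\lambda)=\sum_i\big[D_i\min\{\kappa,\pi_i\}-c(\pi_i)_+\big].
\]
Each term has a maximizer in $\{0,\kappa\}$, so Assumption~\ref{as:bound} holds with $B=c\kappa$.
We have $h_z(0)=0$, and when $|\pi_i|\le2\kappa$, changing $D_i$ by at most $\beta$ changes $h_z$ by at most $2\kappa\beta=\sigma$.
So Assumption~\ref{as:sens} holds.

The error $H^\star-H(\lambda)$ is a sum of nonnegative errors, one for each line.
The error of line $i$ equals $c(\pi_i)_+$ if $D_i=0$, and it is at least $c(\kappa-\pi_i)_+$ if $D_i=2c$.
These two expressions add up to at least $c\kappa$ for every $\pi_i$.

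Fix all the other loads.
The values $D_i=0$ and $D_i=2c$ are joined by $k$ adjacent steps, so the two distributions of $\pi_i$ are within a factor $e^{k\epsilon}\le e$ of each other.
The two expected errors of line $i$ therefore add up to at least $c\kappa/e$.
Now draw the loads independently and uniformly from $\{0,2c\}$.
Each of the $\frac12\sum_zm_z$ lines has expected error at least
\[
\frac{c\kappa}{2e}=\frac{k\sigma}{8e}\ge\frac{\sigma}{16e\,\epsilon}.
\]
Some choice of the loads attains at least the average total error, and $32e<100$. \qed

\end{document}
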